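# Pseudo-True Parameters in Curved Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent proposals use a model's fit to assess the distance between true and pseudo-true parameters, at the cost of restricting the direction of misspecification. We show that curvature of the model can replace such restrictions. We study population minimum distance problems with a compact parameter space, under priors on misspecification that are unimodal along rays from zero but otherwise unrestricted in direction and magnitude. Confidence intervals with correct average coverage under all these priors can shrink with the $J$-statistic if and only if the target satisfies a geometric condition that we call line identification. For every continuous model we give an explicit level $1-\beta$ confidence set for the parameter vector whose average size, over data sets with at least a given quality of fit, is within a factor $1/(1-\beta)$ of the minimum. In smooth, regularly identified models with a finite order of contact $r$ with straight lines, its radius is $O(J^{1/(2r)})$. The exponent is sharp when this order is attained at an interior point. Generic over-identified models have finite $r$, with $r=2$ once there are three moments per parameter.

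Keywords: Model Misspecification, Pseudo-True Values, Unimodality, Curvature
JEL Codes: C10, C12, C52

## 1 Introduction

Economists who estimate structural models routinely report how closely the fitted model matches a set of moments, and treat a close match as a reason to trust the estimates. Few believe that their models are exactly right. The estimates then converge to a pseudo-true value, the best-fitting parameter in the population. The argument from fit is sound only if a small discrepancy at this value indicates a small distance to the true parameter.

In a linear model it need not. Misspecification that moves the moments parallel to the model shifts the pseudo-true value and leaves the fit unchanged. One response is to take the pseudo-true value as the object of inference (White, 1982; Hall and Inoue, 2003). Another is to bound the magnitude of misspecification a priori (Conley, Hansen, and Rossi, 2012; Armstrong and Kolesár, 2021).

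A third response, and the starting point for this paper, treats misspecification as random. Andrews, Barnhard, and Carlson (2026), henceforth ABC, study linear models under priors that are rotation invariant relative to the researcher's weighting matrix. They obtain an interval with exact average coverage and width proportional to $J^{1/2}$, where $J$ is the minimized population objective. Kline (2026) instead assumes exchangeable errors and many moments, while Chernozhukov, Hansen, Kong, and Wang (2025) work with a specified prior. Each of these guarantees rests on a view about which directions of misspecification are likely.

This paper shows that curved models allow inference without such a view. Suppose the true parameter is far from the pseudo-true value, yet the model fits well. Misspecification must then have carried the moments away from one part of the model and stopped just as they reached another. If the model is curved, slightly more or slightly less of the same misspecification would have spoiled the fit. We assume only that priors are unimodal along rays from zero, which makes this coincidence improbable. The assumption allows normal priors with mean zero and any covariance matrix. It also allows a share of the population to violate the model in an arbitrary way, provided the prior density of that share is non-increasing.

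We work in the population problem, with a compact parameter space and continuous model and target, and obtain three main results. The first characterizes when a good fit justifies using the pseudo-true value. Plug-in decisions have uniformly vanishing regret at good fits, and valid intervals can shrink as $J\to0$, if and only if the target is *line identified*. Roughly, the target must not vary along straight pieces of the model. The condition is necessary even if we only require coverage under normal priors.

The second result is an explicit confidence set for the parameter vector. This set:

1. has correct average coverage under every prior in our class, with no smoothness or identification conditions;
2. contains the pseudo-true value, and is valid whatever weighting matrix is used; and
3. has average size within a factor $1/(1-\beta)$ of any other level $1-\beta$ set, simultaneously for every bound on $J$.

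The third result gives rates for smooth models that are one-to-one with a full-rank Jacobian. The radius of our set is $O(J^{1/(2r)})$, where $r\ge2$ is the highest order of contact between the model and a line, assumed finite. If this order is attained at an interior point, no set with coverage above one half under all normal priors has a better exponent. Generic over-identified models have finite $r$. With at least three moments per parameter the generic rate is $J^{1/4}$.

These results have three limits. As in ABC, coverage is averaged over the prior. It is not a posterior probability, and does not hold at each fixed value of misspecification. Unimodality, like rotation invariance, refers to the scale on which the moments are measured. Finally, $J^{1/4}$ is much larger than $J^{1/2}$ when $J$ is small, so our sets are informative only when the fit is good relative to the model's curvature. The lower bound shows that this cost is unavoidable.

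Several ingredients come from other literatures. Our notion of unimodality is due to Olshen and Savage (1970). That a unimodal variable is unlikely to land very near a prespecified point is the basis of Edelman's (1990) one-observation interval for a mode; see also Paul and Kuchibhotla (2025). Here the model plays the role of that point. Roberts and Pashler (2000) argue informally that a good fit persuades only when it is hard to obtain, and a related appeal to the improbability of coincidences underlies the faithfulness assumption in causal discovery (Uhler et al., 2013). Luo and Gao (2024) and Diakonikolas et al. (2026) study Gaussian means under an unknown share of contamination, requiring coverage at each value of the share. We compare with that approach in Section 5.

Section 2 describes the setting and priors. Section 3 characterizes when fit is informative, Section 4 constructs confidence sets, and Section 5 derives rates and discusses sampling uncertainty. Proofs appear at the end.

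## 2 Setting

### 2.1 Minimum Distance Model

A researcher observes a vector of population moments $Y\in\mathbb R^k$. The model predicts $Y=m(\theta)$, where $\theta$ lies in a compact set $\Theta\subset\mathbb R^p$ and $m$ is continuous. At the true $\theta$,
$$Y=m(\theta)+\eta,$$
where $\eta$ measures misspecification. The target is a continuous function $\kappa:\Theta\to\mathbb R$.

For a positive-definite weighting matrix $W$ and $\|x\|_W=\sqrt{x'Wx}$, the population $J$-statistic is
$$J(y)=\min_{\theta\in\Theta}\|y-m(\theta)\|_W^2 .$$
The pseudo-true value $\theta_W(y)$ is any measurable choice of minimizer. We write $J$ and $\theta_W$ for their values at $Y$.

We hold $m$ and $W$ fixed. A general moment function $g(\theta;P)$ takes this form with $Y=g(\bar\theta;P)$ and $m(\theta)=g(\bar\theta;P)-g(\theta;P)$ for a fixed $\bar\theta$. When $m$ or $W$ depends on the data distribution $P$, our assumptions and results should be read as conditional on $(m,W)$, just as ABC condition on the Jacobian and weighting matrix.

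**Example: Repeated Choice.** Agents make a binary choice in two periods. The model says that each chooses option one with probability $\theta\in[0,1]$, independently over time. Let $Y_1$ be the share who choose it in the first period and $Y_2$ the share who choose it in both. Then $m(\theta)=(\theta,\theta^2)'$. △

**Example: Logit Model.** Let $Y_j$ be the probability of purchase at price $x_j$, for distinct prices $x_1,\dots,x_k$. The logit model has $m_j(\theta)=\Psi(\theta_1+\theta_2x_j)$, where $\Psi(v)=e^v/(1+e^v)$. We take $\Theta$ to exclude $\theta_2=0$. △

### 2.2 Unimodal Priors

A prior $\pi$ is a joint distribution for $(\theta,\eta)$. A confidence set $C$ for $\theta$ has coverage $Pr_\pi\{\theta\in C(Y)\}$, and likewise for $\kappa(\theta)$. All confidence sets are taken to have measurable graphs.

Some restriction on $\pi$ is needed, since a point mass at $\eta=m(\theta')-m(\theta)$ produces a perfect fit at any wrong value $\theta'$. We require only that the scale of misspecification not be tuned this precisely.

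**Assumption 1.** *For a given $\alpha\ge1$, we can write $\eta=U^{1/\alpha}Z$, where $Z$ is a random vector and $U$ is uniform on $(0,1)$ and independent of $(\theta,Z)$.*

Let $\Pi_\alpha$ be the set of such priors. They make $\eta$ conditionally $\alpha$-unimodal in the sense of Olshen and Savage (1970). The distribution of $(\theta,Z)$ is unrestricted and may be degenerate. An adversary who knows the model and the true parameter may thus choose any vector $Z$, which is then shortened by a random factor. The prior for $\eta$ need not be symmetric or have a mean. The following facts are standard.

**Lemma 1.** *(i) If $\eta|\theta$ has a density that is non-increasing along every ray from zero, then $\pi\in\Pi_k$. (ii) If $\eta_1$ and $\eta_2$ are independent given $\theta$ and satisfy Assumption 1 with indices $\alpha_1$ and $\alpha_2$, then $\eta_1+\eta_2$ satisfies it with index $\alpha_1+\alpha_2$.*

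Two choices of $\alpha$ are of particular interest. The class $\Pi_k$ contains the rotation-invariant densities $f(\eta'\tilde W\eta)$ of ABC with non-increasing $f$, for all weighting matrices $\tilde W$ at once. (ABC's coverage result fixes $\tilde W=W$ but does not need monotone $f$.) In particular, $\Pi_k$ contains all *normal priors*, by which we mean priors with $\eta|\theta\sim N(0,\Sigma)$ for some positive-definite $\Sigma$.

The class $\Pi_1$ arises from contamination (Huber, 1964). Suppose that the moments are population averages, and that a share $t$ of agents do not follow the model and have moments $y^*$. Then $\eta=t(y^*-m(\theta))$. If the prior density of $t$ given $(\theta,y^*)$ is non-increasing on $[0,1]$, it is a mixture of uniform densities on intervals $[0,v]$, so $\pi\in\Pi_1$. Nothing is assumed about $y^*$.

**Example: Repeated Choice (Continued).** Let $\eta=Uz$ with $z_1\ne0$, and set $t_0=(z_2-2\theta z_1)/z_1^2$. Then
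$$\frac{Y_2-Y_1^2}{(Y_1-\theta)^2}=\frac{t_0}{U}-1 .$$
The numerator is the observed violation of the model, and the denominator is the squared error of $Y_1$. The ratio is below $\lambda\in(0,1)$ in absolute value only if $U$ lies between $t_0/(1+\lambda)$ and $t_0/(1-\lambda)$. Whatever $z$ is, this has probability at most $2\lambda/(1+\lambda)$. Taking $\lambda=\beta/(2-\beta)$ shows that
$$Y_1\pm\sqrt{\frac{2-\beta}{\beta}\,|Y_2-Y_1^2|}$$
covers $\theta$ with probability at least $1-\beta$ under every prior in $\Pi_1$. △

## 3 Plug-In Decisions and Line Identification

The example works because a line meets a parabola at most twice. In general, for $\theta\in\Theta$ and $z\in\mathbb R^k$ let
$$S(\theta,z)=\{t\in\mathbb R:\ m(\theta)+tz=m(\theta')\text{ for some }\theta'\in\Theta\text{ with }\kappa(\theta')\ne\kappa(\theta)\}.$$
These are the amounts of misspecification in direction $z$ that produce a perfect fit at a wrong value of the target. We say that $\kappa$ is **line identified** if $S(\theta,z)$ has Lebesgue measure zero for all $\theta$ and $z$.

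The case $z=0$ is ordinary identification. An identified target is line identified if every line meets $m(\Theta)$ in a countable set, though the model may also contain segments along which the target is constant. In a linear model with convex $\Theta$, only constant targets are line identified.

Consider a decision-maker with a compact metric action space $\mathcal A$ and a continuous loss $L(a,\kappa)$. A plug-in rule $a_W(y)$ is a measurable minimizer of $L(a,\kappa(\theta_W(y)))$. Its regret relative to knowing the truth is
$$R=L(a_W(Y),\kappa(\theta))-\min_{a\in\mathcal A}L(a,\kappa(\theta)).$$

**Proposition 1.** *Let $\Theta$ be compact and $m,\kappa$ continuous. The following are equivalent.*

*(i) $\kappa$ is line identified.*

*(ii) For all $\alpha\ge1$ and $\delta>0$,*
$$\lim_{\varepsilon\to0}\ \sup_{\pi\in\Pi_\alpha}Pr_\pi\{J\le\varepsilon,\ |\kappa(\theta_W)-\kappa(\theta)|\ge\delta\}=0 .$$

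*(iii) For all $\alpha\ge1$ and every decision problem as above, $\lim_{\varepsilon\to0}\sup_{\pi\in\Pi_\alpha}E_\pi[R\cdot1\{J\le\varepsilon\}]=0$.*

*(iv) For all $\alpha\ge1$ and $\beta\in(0,1)$ there is a function $w$, with $w(0)=\lim_{\varepsilon\to0}w(\varepsilon)=0$, such that $[\kappa(\theta_W)\pm w(J)]$ has coverage at least $1-\beta$ under every $\pi\in\Pi_\alpha$.*

*(v) For all $\beta\in(0,1)$ there is a confidence set $C$ for $\kappa(\theta)$, with coverage at least $1-\beta$ under every normal prior, such that $\sup\{\operatorname{diam}C(y):J(y)\le\varepsilon\}\to0$ as $\varepsilon\to0$.*

The content of (ii) and (iii) lies in their uniformity. The class $\Pi_\alpha$ includes priors under which a good fit is nearly certain, priors under which misspecification is large, and all mixtures of the two. Under line identification, none of them gives much probability to a very good fit at a badly wrong value. When line identification fails, part (v) shows that no other estimator or measure of fit can deliver shrinking intervals at every level.

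ABC show that exact posterior concentration on $\theta_W$, at fixed data with $J>0$, fails under arbitrarily small contamination of the prior. Proposition 1 concerns approximate accuracy at small $J$, evaluated ex ante. This weaker property survives any amount of contamination within $\Pi_\alpha$.

## 4 Confidence Sets Based on Unimodality

### 4.1 A General Construction

To test a value $\theta$ at data $y$, rescale the implied misspecification and refit the model. For $t\ge0$ let $y_t=m(\theta)+t(y-m(\theta))$, and collect the scales that fit at least as well as the data, breaking ties toward smaller $t$:
$$A(\theta,y)=\{t\in[0,1]:J(y_t)\le J(y)\}\cup\{t>1:J(y_t)<J(y)\}.$$
If few scales near $t=1$ belong to this set, then $\theta$ can explain the observed fit only as a coincidence. Let $\nu$ be the measure on $[0,\infty)$ with $\nu([0,t])=t^\alpha$, and define
$$q(\theta,y)=\inf_{0\le a<1}\ \sup_{b\ge1}\ \frac{\nu(A(\theta,y)\cap[a,b])}{\nu([a,b])},\qquad CS(y)=\{\theta\in\Theta:q(\theta,y)>\beta\}.\tag{1}$$
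Computing $q$ requires the $J$-statistic along a single ray. The min–max form is familiar from isotonic regression, and its use as a $p$-value parallels the calibration of isotonic distributional regression (Henzi, Ziegel, and Gneiting, 2021).

To compare confidence sets we measure how many data sets lead each to include a given $\theta$. Let
$$V_\theta(B)=\int_B\|y-m(\theta)\|_W^{\alpha-k}\,dy,$$
which is ordinary volume when $\alpha=k$. Also let $\ell(\varepsilon)$ be the supremum, over lines in $\mathbb R^k$, of the total $\|\cdot\|_W$-length of the part of the line where $J\le\varepsilon$.

**Proposition 2.** *Let $\Theta$ be compact, $m$ continuous, $\alpha\ge1$ and $\beta\in(0,1)$.*

*(a) $CS(y)$ contains $\theta_W(y)$, and $Pr_\pi\{\theta\in CS(Y)\}\ge1-\beta$ for every $\pi\in\Pi_\alpha$.*

*(b) Let $C$ be any confidence set for $\theta$ with coverage at least $1-\beta$ under all $\pi\in\Pi_\alpha$ for which $\eta|\theta$ has a density. Then for every $\theta\in\Theta$ and $\varepsilon\ge0$,*
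$$V_\theta\{y:J(y)\le\varepsilon,\ \theta\in CS(y)\}\le\frac1{1-\beta}\,V_\theta\{y:J(y)\le\varepsilon,\ \theta\in C(y)\}.$$

*(c) Every $\theta\in CS(y)$ satisfies $\|y-m(\theta)\|_W\le\frac\alpha\beta\,\ell(J(y))$.*

Part (b) holds for all $\theta$ and $\varepsilon$ at once, so it can be integrated over both. For $\alpha=k$, any finite measure $\mu$ on $\Theta$, and any non-increasing weight $\phi\ge0$,
$$\int\mu(CS(y))\,\phi(J(y))\,dy\le\frac1{1-\beta}\int\mu(C(y))\,\phi(J(y))\,dy .$$
No valid competitor improves on the 95% set by more than 5% under any of these criteria, even one tailored to $\mu$ and $\phi$. The weighting matrix affects which data sets count as good fits, but not validity. The comparison concerns sets for the whole vector $\theta$. The projection $\kappa(CS(y))$ is valid for $\kappa(\theta)$, but we do not claim that it is efficient.

Part (c) connects to the approach that assumes $\|\eta\|_W\le d$ for a known $d$. Under Assumption 1, the data supply such a bound, $d=\alpha\ell(J)/\beta$, with confidence $1-\beta$. The bound is small when no line stays close to the model for long.

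### 4.2 A Closed-Form Interval

A simple interval is available when the model is uniformly curved in the target.

**Proposition 3.** *Suppose that for some $c>0$, all $\theta_1,\theta_2,\theta_3\in\Theta$ and all $s\in[0,1]$,*
$$\|(1-s)m(\theta_1)+s\,m(\theta_2)-m(\theta_3)\|_W\ge c\left[(1-s)(\kappa_1-\kappa_3)^2+s(\kappa_2-\kappa_3)^2\right],\tag{2}$$
*where $\kappa_i=\kappa(\theta_i)$. Let $\lambda=1-(1-\beta)^{1/(2\alpha)}$. Then*
$$\left[\kappa(\theta_W)\pm\frac{J^{1/4}}{\sqrt{c\lambda}}\right]$$
*has coverage at least $1-\beta$ under every $\pi\in\Pi_\alpha$.*

Condition (2) says that a mixture of two model populations with different targets cannot pass for a single one. Inequalities of this form underlie the $n^{-1/4}$ rate for finite mixtures (Chen, 1995; Nguyen, 2013). The constant $c$ depends only on the model, target and $W$, and involves no beliefs about misspecification. The condition permits nuisance parameters that enter linearly.

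**Example: Geometric Decay.** An impulse response is observed at three horizons, and the model is $m(a,\rho)=(a,a\rho,a\rho^2)'$. Let $|\rho|\le1$, $a\in[a_0,a_1]$ with $0<a_0<a_1$, and $W=I$. The impact effect $a$ is not line identified, so Proposition 1 fails for it.

The persistence $\rho$ behaves differently. The vector $v=(\rho_3^2,-2\rho_3,1)'$ satisfies $v'm(a,\rho)=a(\rho-\rho_3)^2$ and $\|v\|\le\sqrt6$. By Cauchy–Schwarz, (2) holds for $\kappa=\rho$ with $c=a_0/\sqrt6$. A nearly geometric response is therefore informative about its decay rate, even though it cannot certify its level. △

## 5 Curvature and the Size of Confidence Sets

### 5.1 Upper and Lower Bounds

We now specialize to smooth, regularly identified models.

**Assumption 2.** *We have $k>p$, and $m$ is infinitely differentiable on an open neighborhood of $\Theta$. On $\Theta$ it is one-to-one and its Jacobian has rank $p$.*

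The model has **contact of order $j$** at $\theta_0\in\Theta$ if there are a vector $u$ and a smooth curve $\gamma$ in this neighborhood, with $\gamma(0)=\theta_0$ and $\dot\gamma(0)\ne0$, such that
$$m(\gamma(s))=m(\theta_0)+su+O(|s|^j)\quad\text{as }s\to0 .$$
Let $r$ be the supremum of such integers $j$ over all $\theta_0\in\Theta$. Every curve gives contact of order two, so $r\ge2$. A plane curve with a simple inflection point has contact of order three there, and a linear model has $r=\infty$.

**Proposition 4.** *Suppose Assumption 2 holds.*

*(a) If $r<\infty$, there is a constant $K$, depending only on $(m,\Theta,W)$, such that for all $y$, $\alpha\ge1$ and $\beta\in(0,1)$,*
$$\sup_{\theta\in CS(y)}\|\theta-\theta_W(y)\|\le\frac{K\alpha}{\beta}\,J(y)^{1/(2r)} .$$
*Hence $Pr_\pi\{\|\theta-\theta_W\|>xJ^{1/(2r)}\}\le K\alpha/x$ for all $x>0$ and $\pi\in\Pi_\alpha$.*

*(b) Suppose the model has contact of order $j$ along $\gamma$ at an interior point $\theta_0$ of $\Theta$, and that $\kappa(\gamma(s))$ has a nonzero derivative at $s=0$. Let $\beta<1/2$. There is $c>0$ with the following property. For every confidence set $C$ for $\kappa(\theta)$ with coverage at least $1-\beta$ under all normal priors, and every $\sigma\in(0,c)$, there is $\theta\in\Theta$ such that*
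$$\operatorname{diam}C(Y)\ge c\,\sigma^{1/j}$$
*with probability at least $\frac12-\beta$ when $Y\sim N(m(\theta),\sigma^2W^{-1})$.*

In part (b), $J/\sigma^2$ is bounded by a $\chi^2_k$ variable. No set that is valid under all normal priors can therefore have diameter $o(J^{1/(2j)})$ uniformly in the data. If contact of order $r$ occurs at an interior point, we can take $\kappa$ to be a suitable coordinate of $\theta$, so $CS$ with $\alpha=k$ has the best possible exponent.

Part (b) always applies with $j=2$ to a target with a nonzero gradient at an interior point. The best rate available without restricting the direction of misspecification is thus $J^{1/4}$, the square root of the rate that ABC obtain under rotation invariance.

**Example: Logit Model (Continued).** With $k\ge6$ prices, Assumption 2 holds and $r=2$. To see this, suppose there were contact of order three along $\gamma$. Let $a(x)=((1,x)\dot\gamma(0))^2$ and $b(x)=(1,x)\ddot\gamma(0)$. The second derivative of $m(\gamma(s))$ vanishes at zero, and $\Psi''(v)/\Psi'(v)=(1-e^v)/(1+e^v)$, so
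$$a(x)+b(x)-e^{\theta_1+\theta_2x}\,(a(x)-b(x))$$
vanishes at six points. By Rolle's theorem its third derivative has three zeros. Because $\theta_2\ne0$, that derivative is $e^{\theta_2x}$ times a polynomial of the same degree as $a-b$, which is at most two. Hence $a=b$. Then $2a$ has six zeros, so $\dot\gamma(0)=0$, a contradiction.

Our confidence set for the logit parameters thus has radius $O(J^{1/4})$. ABC write the logit model in log-odds, where it is linear. The conclusions differ because unimodality of errors in log-odds is a different assumption from unimodality of errors in probabilities. A share of non-logit consumers with a non-increasing prior density gives the latter. △

### 5.2 Generic Models

Finite contact is typical of over-identified models. The next result uses the dimension count behind standard transversality arguments.

**Proposition 5.** *Let $m_0$ satisfy Assumption 2, and set*
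$$r^*=2+\left\lfloor\frac{2p-1}{k-p}\right\rfloor .$$
*For Lebesgue-almost every polynomial map $h:\mathbb R^p\to\mathbb R^k$ of degree at most $r^*$ with sufficiently small coefficients, $m_0+h$ satisfies Assumption 2 and has $r\le r^*$. In particular $r=2$ if $k\ge3p$.*

Generically, then, one over-identifying restriction suffices for confidence sets that shrink at a polynomial rate in $J$, and $2p$ restrictions suffice for the best possible rate. The constant $K$ is not uniform over models, however. A nearly linear model must fit extremely well before its fit is informative.

### 5.3 Confidence Sets in Finite Samples

Suppose we observe $Y_n=m(\theta)+\eta+e_n$, where $\eta$ satisfies Assumption 1 and, given $\theta$, the sampling error $e_n$ is independent of $\eta$ and normal with mean zero and nonsingular covariance. By Lemma 1, Propositions 2(a), 3 and 4(a) apply to $Y_n$ with $\alpha+k$ in place of $\alpha$. The sampling covariance need not be known.

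If the model is correct, $e_n=O_p(n^{-1/2})$, and Proposition 4(a) applies, the radius is $O_p(n^{-1/(2r)})$. The proof of Proposition 4(b) uses only priors in $\Pi_1$ combined with $N(0,\sigma^2W^{-1})$ noise. The lower bound therefore remains in force when that noise is sampling error with known variance.

Without normality, we can take the union of $CS(y)$ over a level $1-\beta'$ confidence region for $Y$. This has coverage at least $1-\beta-\beta'$.

**Example: Contaminated Normal Mean.** Let $D_1,\dots,D_n$ be drawn independently from $(1-t)N(\theta,1)+tG$, with $\theta\in[-1,1]$ and $G$ arbitrary. Take $Y=(E[\cos D_i],E[\sin D_i])'$ and $W=I$. Then $m(\theta)=e^{-1/2}(\cos\theta,\sin\theta)'$ traces a circular arc, so $r=2$. Moreover $\|\eta\|\le2t$, and Hoeffding's inequality gives a confidence region for $Y$ of radius $O(n^{-1/2})$.

With $\alpha=1$, the union has diameter $O_p((t+n^{-1/2})^{1/2})$. It covers $\theta$ for every $G$, on average over any non-increasing density for $t$. Luo and Gao (2024) show that coverage at each $t\in[0,0.05]$ requires length of order $(\log n)^{-1/2}+(\log(1/t))^{-1/2}$. Averaging over this one scalar replaces logarithmic rates with polynomial ones. △

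## 6 Conclusion

We have asked when a close fit is evidence that the pseudo-true parameter is near the truth, under priors that restrict neither the direction nor the magnitude of misspecification. For unimodal priors and a compact parameter space, this is so exactly when the target is line identified. One explicit confidence set is valid and nearly efficient in every continuous model. In smooth, regularly identified models its size is governed by the model's order of contact with lines.

In linear models, a view about the direction of misspecification, such as that of ABC, is needed for fit to be informative. In curved models such a view may give shorter intervals, but readers who disagree about it can still agree on what a sufficiently good fit implies.

## 7 Proofs

Multiplying the moments by $W^{1/2}$ preserves lines, $\Pi_\alpha$, the class of normal priors, and ratios of volumes. We therefore take $W=I$ throughout. We write $M=m(\Theta)$, so that $J(y)=\operatorname{dist}(y,M)^2$, and write $|B|$ for the Lebesgue measure of $B\subset\mathbb R$.

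**Proof of Lemma 1.** For (i), the density is a mixture of uniform distributions on its upper level sets, which are star-shaped about zero and have finite volume. Suppose $\eta$ is uniform on such a set, which extends a distance $\rho(u)$ in direction $u$. Given $u=\eta/\|\eta\|$, the variable $U=(\|\eta\|/\rho(u))^k$ is uniform. Take $Z=\rho(u)u$.

For (ii), write $\eta_i=e^{-E_i}Z_i$, where the $E_i$ are independent exponential variables with rates $\alpha_i$, independent of $(\theta,Z_1,Z_2)$. Their minimum $E$ is exponential with rate $\alpha_1+\alpha_2$ and is independent of $(E_1-E,E_2-E)$. The claim follows from
$$\eta_1+\eta_2=e^{-E}\left(e^{E-E_1}Z_1+e^{E-E_2}Z_2\right).\qquad\square$$

**Proof of Proposition 1.** Let $M_\delta(\theta)=\{m(\theta'):|\kappa(\theta')-\kappa(\theta)|\ge\delta\}$.

*(i) implies (ii).* The event in (ii) implies $\operatorname{dist}(Y,M_\delta(\theta))\le\sqrt\varepsilon$. Suppose (ii) fails. Conditioning on $(\theta,Z)$, we find $\rho>0$, $\varepsilon_n\to0$, $\theta_n$ and $z_n$ such that the sets
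$$B_n=\{t\in[0,1]:\operatorname{dist}(m(\theta_n)+tz_n,M_\delta(\theta_n))\le\sqrt{\varepsilon_n}\}$$
satisfy $\nu(B_n)\ge\rho$. Each $B_n$ contains a point $t\ge\rho^{1/\alpha}/2$. Since $t\|z_n\|\le\operatorname{diam}M+\sqrt{\varepsilon_n}$ at that point, $z_n$ is bounded. Pass to a subsequence along which $(\theta_n,z_n)\to(\theta,z)$.

The set of $t$ lying in infinitely many $B_n$ has $\nu$-measure at least $\rho$. For each such $t$, compactness and continuity give $\theta'$ with $m(\theta')=m(\theta)+tz$ and $|\kappa(\theta')-\kappa(\theta)|\ge\delta$. Hence $S(\theta,z)$ has positive measure, contradicting (i).

*(ii) is equivalent to (iii).* Let $\omega$ be the modulus of continuity of $L$ in $\kappa$ on the compact set $\mathcal A\times\kappa(\Theta)$. It is bounded and vanishes at zero, and $R\le2\omega(|\kappa(\theta_W)-\kappa(\theta)|)$. So (ii) implies (iii). For the converse, take $\mathcal A=\kappa(\Theta)$ and $L(a,\kappa)=|a-\kappa|$, and apply Markov's inequality.

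*(ii) implies (iv).* Choose $\varepsilon_1>\varepsilon_2>\dots$ decreasing to zero such that the supremum in (ii), evaluated at $(\varepsilon_j,\delta=2^{-j})$, is at most $\beta2^{-j}$. Set $w(0)=0$, $w=2^{-j}$ on $(\varepsilon_{j+1},\varepsilon_j]$, and $w=\max\kappa-\min\kappa$ above $\varepsilon_1$. If the interval fails to cover, then for some $j$ we have both $J\le\varepsilon_j$ and $|\kappa(\theta_W)-\kappa(\theta)|\ge2^{-j}$. The union of these events has probability at most $\beta$.

*(iv) implies (v).* Take $\alpha=k$ and use Lemma 1(i).

*(v) implies (i).* Suppose (i) fails. Then for some $\theta_0$, $z$ and $\delta>0$, the closed set $B=\{t:m(\theta_0)+tz\in M_\delta(\theta_0)\}$ has positive measure. Let $T\sim N(0,1)$ and $\xi\sim N(0,I_k)$ be independent, and let $\rho=Pr\{T\in B\}>0$. Take any $C$ with coverage at least $1-\rho/4$ under normal priors.

Fix $\sigma>0$. The prior with $\theta=\theta_0$ and $\eta=Tz+\sigma\xi$ is normal, so there is $t\in B$ with
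$$Pr\{\kappa(\theta_0)\notin C(m(\theta_0)+tz+\sigma\xi)\}\le1/4 .$$
Choose $\theta'$ with $m(\theta')=m(\theta_0)+tz$ and $|\kappa(\theta')-\kappa(\theta_0)|\ge\delta$. The prior with $\theta=\theta'$ and $\eta=\sigma\xi$ is also normal, so the same random set omits $\kappa(\theta')$ with probability at most $1/4$.

With probability at least $1/2$, then, $C(m(\theta')+\sigma\xi)$ has diameter at least $\delta$. Since $J(m(\theta')+\sigma\xi)\le\sigma^2\|\xi\|^2$ and $\sigma$ is arbitrary, (v) fails at $\beta=\rho/4$. $\square$

Proposition 2 rests on a one-dimensional lemma.

**Lemma 2.** *Let $F:[0,\infty)\to\mathbb R$ be continuous and $\beta\in(0,1)$. For $x>0$ define*
$$B_x=\{s\le x:F(s)\le F(x)\}\cup\{s>x:F(s)<F(x)\},\qquad q(x)=\inf_{0\le a<x}\ \sup_{b\ge x}\frac{|B_x\cap[a,b]|}{b-a}.$$

*(i) For all $T>0$, $|\{x\in(0,T]:q(x)\le\beta\}|\le\beta T$.*

*(ii) If $A=\{s:F(s)\le\varepsilon\}$ is bounded, then*
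$$(1-\beta)\,|\{x\in A\setminus\{0\}:q(x)>\beta\}|\le\max_{T\ge0}\,\big(|A\cap[0,T]|-\beta T\big).$$

**Proof of Lemma 2.** The ratio defining $q$ is continuous in $b$, and is continuous in $a$ uniformly over $b$. The infimum and supremum may therefore be taken over rational multiples of $x$, so $q$ is measurable. The same reasoning shows that $q(\theta,y)$ in (1) is jointly measurable.

(i) If the claim fails, there are $\beta'>\beta$ and a compact set $K\subset\{x\in(0,T]:q(x)\le\beta\}$ with $|K|\ge\beta'T$. Let $b$ be the smallest $s\in K$ with $|K\cap[0,s]|\ge\beta's$. It exists because such points form a compact set containing $\max K$.

For $0\le a<b$, either $K\cap[0,a]$ is empty or its largest point lies below $b$. In both cases $|K\cap[0,a]|\le\beta'a$. Subtracting,
$$|K\cap[a,b]|\ge\beta'(b-a)\quad\text{for all }a\in[0,b).$$
Let $x$ be the largest maximizer of $F$ on $K\cap[0,b]$. Then $x\le b$ and $K\cap[0,b]\subset B_x$, so $q(x)\ge\beta'$. This contradicts $x\in K$.

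(ii) Let $K$ be a nonempty compact subset of $\{x\in A\setminus\{0\}:q(x)>\beta\}$, and define
$$H(T)=|(A\setminus K)\cap[0,T]|+\beta|K\cap[0,T]|-\beta T .$$
For $T\ge\max K$ we have $|A\cap[0,T]|-\beta T=H(T)+(1-\beta)|K|$. By inner regularity of Lebesgue measure, it suffices to show that $H(T)\ge0$ for some such $T$.

Suppose not. The function $H$ is Lipschitz, with $H(0)=0$ and $H(T)\to-\infty$, so $\bar H=\max_{T\ge\max K}H(T)$ is negative. Since $H'=0$ almost everywhere on $K$, the image $H(K)$ has measure zero. Choose $v\in(\bar H,0)\setminus H(K)$, and let $a$ be the largest solution of $H(a)=v$. Then $a<\max K$, $a\notin K$, and $H(T)<v$ for all $T>a$.

Let $x$ be the smallest minimizer of $F$ on $K\cap[a,\infty)$. Since $x>a$ and $q(x)>\beta$, there is $b\ge x$ with $|B_x\cap[a,b]|>\beta(b-a)$. We have $B_x\subset A$, and by the choice of $x$ the only point of $K\cap[a,\infty)$ in $B_x$ is $x$ itself. Therefore
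$$H(b)-H(a)\ge|B_x\cap[a,b]|-\beta(b-a)>0,$$
which contradicts $H(b)<v$. $\square$

**Proof of Proposition 2.** Fix $\theta$ and $z\ne0$, and let $F_z(x)=J(m(\theta)+x^{1/\alpha}z)$. The change of variables $s=t^\alpha x$ shows that $q(\theta,m(\theta)+x^{1/\alpha}z)$ equals the quantity $q(x)$ of Lemma 2 for $F=F_z$.

(a) Condition on $(\theta,Z)$. If $Z\ne0$, Lemma 2(i) with $T=1$ gives $Pr\{q(\theta,Y)\le\beta\mid\theta,Z\}\le\beta$. If $Z=0$, then $A(\theta,Y)=[0,1]$ and $q=1$. This proves coverage. For $\theta=\theta_W(y)$ and $t\le1$ we have $J(y_t)\le t^2J(y)$. Hence $[0,1]\subset A(\theta,y)$ and $q(\theta,y)=1$.

(b) Write $y=m(\theta)+x^{1/\alpha}u$ with $\|u\|=1$ and $x\ge0$. In these coordinates $V_\theta$ is $\alpha^{-1}\,du\,dx$, where $du$ is surface measure. Let $N=\{y:J(y)\le\varepsilon\}$ and $A_u=\{x:F_u(x)\le\varepsilon\}$.

The sets $A_u$ are uniformly bounded because $M$ is bounded. By the measurable maximum theorem there is a bounded measurable $T(u)$ maximizing $|A_u\cap[0,T]|-\beta T$ over $T\ge0$. Let $G=\{m(\theta)+x^{1/\alpha}u:x\le T(u)\}$. Integrating Lemma 2(ii) over $u$ gives
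$$(1-\beta)\,V_\theta\{y\in N:\theta\in CS(y)\}\le V_\theta(N\cap G)-\beta V_\theta(G).\tag{3}$$
If $V_\theta(G)=0$ we are done. Otherwise consider the prior that fixes $\theta$ and draws $Y$ from $V_\theta$ conditioned on $G$. It has a density, and it belongs to $\Pi_\alpha$ because $x/T(u)$ is uniform given $u$. Coverage of $C$ implies $V_\theta\{y\in G:\theta\notin C(y)\}\le\beta V_\theta(G)$. Hence $V_\theta\{y\in N:\theta\in C(y)\}$ is at least the right side of (3).

(c) Let $d=\|y-m(\theta)\|>0$. By the definition of $\ell$, $|A(\theta,y)|\le\ell(J(y))/d$. If $q(\theta,y)>\beta$, taking $a=0$ in (1) gives $b\ge1$ with
$$\beta b^\alpha<\nu(A(\theta,y)\cap[0,b])\le\alpha b^{\alpha-1}\ell(J(y))/d ,$$
where the second inequality uses $\alpha\ge1$. Thus $d\le\alpha\ell(J(y))/\beta$. $\square$

**Proof of Proposition 3.** Condition on $(\theta,Z)$. For $t\in(0,1]$ let $y_t=m(\theta)+tZ$, $e_t=y_t-m(\theta_W(y_t))$, and $\delta_t=\kappa(\theta_W(y_t))-\kappa(\theta)$. The interval fails to cover exactly when $U^{1/\alpha}$ lies in
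$$B=\{t\in(0,1]:\|e_t\|<c\lambda\delta_t^2\}.$$
Take $t<t'$ in $B$ and set $s=t/t'$. Since $y_t=(1-s)m(\theta)+sy_{t'}$,
$$(1-s)m(\theta)+s\,m(\theta_W(y_{t'}))-m(\theta_W(y_t))=e_t-se_{t'} .$$
Condition (2) and the triangle inequality then give
$$(1-s)\delta_t^2+s(\delta_{t'}-\delta_t)^2<\lambda(\delta_t^2+s\delta_{t'}^2).$$
The left side equals $\delta_t^2+s\delta_{t'}^2-2s\delta_t\delta_{t'}$. Since $2s|\delta_t\delta_{t'}|\le\sqrt s\,(\delta_t^2+s\delta_{t'}^2)$, it is at least $(1-\sqrt s)(\delta_t^2+s\delta_{t'}^2)$. Hence $s>(1-\lambda)^2$.

If $B$ is nonempty, it is therefore contained in $[(1-\lambda)^2\bar t,\bar t\,]$ for $\bar t=\sup B\le1$. This interval has $\nu$-measure at most $1-(1-\lambda)^{2\alpha}=\beta$. $\square$

**Proof of Proposition 4.** (a) We use the one-dimensional sublevel set estimate (see Carbery, Christ, and Wright, 1999). If $f$ is smooth on an interval and $|f^{(j)}|\ge c>0$ there for some $j\ge1$, then $|\{s:|f(s)|\le e\}|\le C_j(e/c)^{1/j}$, where $C_j$ depends only on $j$.

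Fix $\theta_0\in\Theta$ and a unit vector $u_0$, and let $y_0=m(\theta_0)$. Choose a $k\times(k-p)$ matrix $N$ that completes the Jacobian at $\theta_0$ to an invertible matrix. By the inverse function theorem, $(\theta,v)\mapsto m(\theta)+Nv$ has a smooth local inverse $(G,F)$ on an open neighborhood $O$ of $y_0$, so that
$$y=m(G(y))+NF(y)\quad\text{for }y\in O .$$
Since $m$ is one-to-one on the compact set $\Theta$, points of $M$ near $y_0$ come from parameters near $\theta_0$. We may thus shrink $O$ so that $F=0$ on $M\cap O$.

If $F(y_0+su_0)$ were $O(|s|^{r+1})$, the curve $\gamma(s)=G(y_0+su_0)$ would satisfy $m(\gamma(s))=y_0+su_0+O(|s|^{r+1})$. This forces $\dot\gamma(0)\ne0$ and gives contact of order $r+1$, which is impossible. So some component $F_i$ has a nonzero derivative of some order $j\in\{1,\dots,r\}$ at $y_0$ in direction $u_0$.

By continuity, this derivative is bounded away from zero for points in an open ball $B$ centered at $y_0$ and directions in an open neighborhood $D$ of $u_0$. Take $B$ small enough that the closed ball of twice its radius lies in $O$. For $y\in B$, a nearest point of $M$ lies in the larger ball, where $F_i$ is Lipschitz. Hence $|F_i(y)|$ is at most a constant times $\sqrt{J(y)}$. By the sublevel set estimate, any line with direction in $D$ meets $B\cap\{J\le\varepsilon\}$ in length at most a constant times $\varepsilon^{1/(2j)}$.

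Finitely many sets $B\times D$ cover the product of $M$ with the unit sphere. Being open, they also cover the product of $\{J\le\varepsilon_0\}$ with the unit sphere for some $\varepsilon_0\in(0,1]$. Summing over these sets,
$$\ell(\varepsilon)\le K_1\varepsilon^{1/(2r)}\quad\text{for }0\le\varepsilon\le\varepsilon_0 .\tag{4}$$

Next, there is $K_2$ such that
$$\|\theta-\theta'\|\le K_2\|m(\theta)-m(\theta')\|\quad\text{for all }\theta,\theta'\in\Theta.\tag{5}$$
Otherwise there would be pairs along which $\|m(\theta)-m(\theta')\|/\|\theta-\theta'\|\to0$. By compactness and injectivity, a subsequence of the pairs would converge to a common point, at which the Jacobian would annihilate a unit vector.

Now let $\theta\in CS(y)$ with $J(y)\le\varepsilon_0$. Since $\|m(\theta)-m(\theta_W(y))\|\le2\|y-m(\theta)\|$, Proposition 2(c), (4) and (5) give the first claim with constant $2K_1K_2$. For $J(y)>\varepsilon_0$ it holds with constant $\varepsilon_0^{-1/(2r)}\operatorname{diam}\Theta$. Let $K$ be the larger of the two. The probability bound follows from Proposition 2(a) with $\beta=K\alpha/x$ when $x>K\alpha$, and is trivial otherwise.

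(b) Let $\rho=(1-2\beta)/4$, and let $T\sim N(0,1)$ and $\xi\sim N(0,I_k)$ be independent. Choose $0<t_0<t_1$ such that $\beta/Pr\{t_0\le|T|\le t_1\}\le\beta+\rho$. Let $u$ be the vector in the definition of contact, and set $\tau=c_1\sigma^{1/j}$.

For a small enough constant $c_1>0$ there is $c_2>0$ such that, for all small $\sigma$ and all $t_0\le|t|\le t_1$, we have $\gamma(\tau t)\in\Theta$ and
$$\|m(\gamma(\tau t))-m(\theta_0)-\tau tu\|\le\rho\sigma,\qquad|\kappa(\gamma(\tau t))-\kappa(\theta_0)|\ge c_2\sigma^{1/j}.\tag{6}$$
None of these choices depends on $C$.

The prior with $\theta=\theta_0$ and $\eta=\tau Tu+\sigma\xi$ is normal. So there is $t$ with $t_0\le|t|\le t_1$ and
$$Pr\{\kappa(\theta_0)\notin C(m(\theta_0)+\tau tu+\sigma\xi)\}\le\beta+\rho .$$
Let $\theta=\gamma(\tau t)$ and $Y=m(\theta)+\sigma\xi$. The total variation distance between $N(y,\sigma^2I)$ and $N(y',\sigma^2I)$ is at most $\|y-y'\|/\sigma$. By (6), $C(Y)$ thus omits $\kappa(\theta_0)$ with probability at most $\beta+2\rho$. It omits $\kappa(\theta)$ with probability at most $\beta$. It therefore contains both values with probability at least $1-2\beta-2\rho=\frac12-\beta$, and by (6) they differ by at least $c_2\sigma^{1/j}$. $\square$

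**Proof of Proposition 5.** A polynomial with small coefficients has a small derivative on the convex hull of $\Theta$. By (5) and compactness, adding it to $m_0$ preserves Assumption 2.

Rescaling $s$, we may restrict attention to curves with $\|\dot\gamma(0)\|=1$. Contact of order $r^*+1$ means that the derivatives of orders $2,\dots,r^*$ of $(m_0+h)(\gamma(s))$ vanish at $s=0$. These derivatives define a smooth map $\Phi$, with values in $\mathbb R^{k(r^*-1)}$, of the following arguments:

- the $N$ coefficients of $h$;
- the point $\theta_0$, ranging over an open neighborhood of $\Theta$;
- the unit vector $v=\dot\gamma(0)$; and
- the derivatives of $\gamma$ at zero of orders $2,\dots,r^*$.

The domain has dimension $N+2p-1+p(r^*-1)$.

For $e\in\mathbb R^k$ and $2\le j\le r^*$, adding $e\,(v'(\theta-\theta_0))^j$ to $h$ changes the $j$th derivative by $j!\,e$ and leaves lower derivatives unchanged. Since $\Phi$ is affine in $h$, this triangular structure shows that its derivative in $h$ is onto. The zero set of $\Phi$ is therefore a smooth manifold of dimension
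$$N+2p-1-(k-p)(r^*-1),$$
which is less than $N$ by the definition of $r^*$. Its projection onto the coefficient space has Lebesgue measure zero. For every $h$ outside this projection, $r\le r^*$. Finally, $k\ge3p$ gives $r^*=2$. $\square$
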